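\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Robust Strictly Positive Real Synthesis\\ for Ordered Endpoint Families First Fails at Order Six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two even and two odd endpoint polynomials span a parallelogram of real polynomials. We call it ordered if both pairs of endpoints are ordered at every frequency, as they are for an interval family. Hurwitz stability of an ordered family of degree $n$ guarantees a common strictly positive real numerator of degree $n$ exactly when $n\le5$. Without the ordering, the exact range is $n\le3$. In degree six, synthesis can fail for a monic ordered family that violates just one of the coefficient inequalities defining an interval family. For each prescribed contraction factor, such a family can be chosen so that synthesis still fails after contraction toward one of its corners.
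\end{abstract}

\section{Introduction}
A strictly positive real (SPR) transfer function certifies passivity, and through passivity it yields convergence of adaptive identification schemes~\cite{DasguptaBhagwat}. If the denominator is only known to lie in a family, a single numerator has to serve all its members. Hurwitz stability of the family is part of this requirement. The synthesis problem asks when stability is also enough to produce a numerator of the same degree~\cite{Anderson}.

For an interval family, the values at a fixed frequency fill a rectangle whose corners are the values of the four Kharitonov polynomials~\cite{Kharitonov,Dasgupta,Minnichelli}. This rectangle reduces both stability and the verification of a given numerator to four tests. The reductions use only the fact that the upper even and odd endpoints dominate the lower ones at every frequency. An interval family has a stronger property: the two endpoint differences are polynomials in the squared frequency with nonnegative coefficients. Analysis does not need this property. We determine the order at which synthesis begins to need it.

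The interval problem itself is now settled. After the results for orders up to four~\cite{Anderson,WangYuLow}, Xu, Dou, Ji, Wang, and Yu~\cite{Sextic} constructed a common numerator for monic families of order six; order five is treated in a companion work cited there. Order seven followed in~\cite{Seventh}, and counterexamples in all orders from ten onward were given in~\cite{High}. The classification in~\cite{Thresholds} shows that existence is guaranteed exactly up to order nine for monic families, and up to order eight when the leading coefficient varies. Xin and Pan~\cite{XinPan} independently treated a varying leading coefficient at orders six and nine. The existence proofs in~\cite{Sextic,Thresholds,XinPan} all use the signs of the individual width coefficients. In particular, \cite{Sextic} stresses that several of its intermediate inequalities do not follow from the order of the roots. This leaves open whether the coefficient signs are needed for the theorem or only for its proof.

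Beyond intervals, every stable segment has a common numerator, whatever its order~\cite{Segment,SegmentNew}. Wang and Yu~\cite[Example~5]{WangYuRegions} gave a stable triangle of cubics with no common numerator in their weak SPR sense. The families studied here keep the independence of the even and odd parts: they are sums of one even segment and one odd segment.

We prove that pointwise ordering of the endpoints guarantees synthesis exactly up to order five, and that the limit drops to three without ordering. Thus the sextic theorem of~\cite{Sextic} is the first interval theorem that does not follow from the Kharitonov rectangle. Pointwise ordering implies four of its six coefficient inequalities, and we show that neither of the other two can be omitted. The positive part encloses a family between auxiliary endpoints for which the corner pairings are weighted sums of two squares. The negative part uses large uncertainty in the direction $(s^2+1)^2$ or $s(s^2+1)^2$, which nearly fixes the shape of one component of the numerator. A small variation of a single coefficient of the opposite parity then makes the remaining conditions incompatible. No step relies on a computer calculation.

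\section{Problem formulation and endpoint reduction}\label{sec:problem}
For a real polynomial $p$, write $p(s)=E_p(-s^2)+sO_p(-s^2)$. With $t=\omega^2$, this gives $p(i\omega)=E_p(t)+i\omega O_p(t)$. Let $E_\pm,O_\pm\in\R[t]$ be such that the four \emph{corners}
\begin{equation}\label{eq:corners}
E_\sigma(-s^2)+sO_\tau(-s^2),\qquad \sigma,\tau\in\{-,+\},
\end{equation}
have degree $n\ge1$ and positive leading coefficients. Their convex hull $\K$ is an \emph{endpoint family} of order $n$. Its \emph{widths} are
\[
W=E_+-E_-,\qquad V=O_+-O_-.
\]
The family is \emph{ordered} if $W(t)\ge0$ and $V(t)\ge0$ for all $t\ge0$. When both widths have nonnegative coefficients, the corners are the Kharitonov polynomials of an interval family. Every interval family with positive leading coefficients gives rise to corners of this kind.

We call $\K$ robustly Hurwitz stable if all zeros of all its members lie in $\Ree s<0$. A \emph{common SPR numerator} of such a family is a real polynomial $\beta$ of degree $n$ with
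\begin{equation}\label{eq:spr}
\Ree\frac{\beta(i\omega)}{p(i\omega)}>0\qquad(p\in\K,\ \omega\in\R).
\end{equation}
The counterexamples exclude a larger class. A \emph{common PR numerator} is a nonzero real polynomial $\beta$, of any degree, such that $\Ree(\beta(s)/p(s))\ge0$ whenever $p\in\K$ and $\Ree s>0$.

\begin{theorem}\label{thm:main}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] Every robustly Hurwitz-stable ordered endpoint family of order $n$ has a common SPR numerator if and only if $n\le5$.
\item[(ii)] Every robustly Hurwitz-stable endpoint family of order $n$ has a common SPR numerator if and only if $n\le3$.
\end{enumerate}
Both thresholds are unchanged if only monic families are admitted.
\end{theorem}

Table~\ref{tab:orders} compares these thresholds with the interval classification.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccl@{}}
\toprule
Condition on $W$ and $V$ & Monic & General & Reference\\
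\midrule
None & 3 & 3 & Theorem~\ref{thm:main}(ii)\\
Nonnegative on $[0,\infty)$ & 5 & 5 & Theorem~\ref{thm:main}(i)\\
Nonnegative coefficients & 9 & 8 & \cite[Theorem~2.2]{Thresholds}\\
\bottomrule
\end{tabular}
\caption{Largest order at which robust stability guarantees a common SPR numerator.}\label{tab:orders}
\end{table}

The negative assertions hold in a quantitative form. Above the thresholds, no fixed fraction of a stable parameter range, measured from a corner, is guaranteed to admit synthesis.

\begin{theorem}\label{thm:loss}
Let $(n_0,q_e,q_o)$ be one of the triples
\[
\text{(a)}\ \bigl(6,\ (s^2+1)^2,\ s\bigr),\qquad
\text{(b)}\ \bigl(6,\ 1,\ s(s^2+1)^2\bigr),\qquad
\text{(c)}\ \bigl(4,\ s^2+1,\ s(s^2+1)\bigr).
\]
For every $n\ge n_0$ and every $\eps\in(0,1]$, there are a monic real polynomial $p_*$ of degree $n$ and constants $\alpha,\gamma>0$ such that
\begin{equation}\label{eq:twoparameter}
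p_*+x\alpha q_e+y\gamma q_o
\end{equation}
is Hurwitz stable for all $(x,y)\in[0,1]^2$, while the subfamily with $(x,y)\in[0,\eps]^2$ has no common PR numerator, and hence no common SPR numerator.
\end{theorem}

The families in (a) and (b) are ordered, and in each of them one width is a positive constant. To compare them with~\cite{Sextic}, write the endpoints of a monic sextic family in the notation of that paper:
\begin{equation}\label{eq:sexticends}
\begin{aligned}
E_-&=-t^3+\ell_2t^2-u_4t+\ell_6,\qquad & E_+&=-t^3+u_2t^2-\ell_4t+u_6,\\
O_-&=\ell_1t^2-u_3t+\ell_5, & O_+&=u_1t^2-\ell_3t+u_5.
\end{aligned}
\end{equation}
By~\cite[Theorem~2.1]{Sextic}, a stable family has a common SPR numerator if $\ell_j\le u_j$ for all six indices. Ordering forces these inequalities for $j=1,2,5,6$, as one sees at $t=0$ and as $t\to\infty$.

\begin{corollary}\label{cor:one}
For each $k\in\{3,4\}$, there is a robustly Hurwitz-stable ordered family with endpoints~\eqref{eq:sexticends} that satisfies $\ell_j<u_j$ for every $j\ne k$ and has no common SPR numerator.
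\end{corollary}

We use the Hermite--Biehler criterion in the following form~\cite{Holtz}. A real polynomial $p$ of degree $n$ with positive leading coefficient is Hurwitz stable if and only if $E_p(0)>0$, $O_p(0)>0$, and $E_pO_p$ has $n-1$ distinct positive zeros that belong alternately to $E_p$ and $O_p$, starting with $E_p$. In particular, a monic sextic is stable if $E_p(0)$ and $O_p(0)$ are positive and $O_p$ has zeros $0<o_1<o_2$ with
\begin{equation}\label{eq:HB}
E_p(o_1)<0<E_p(o_2).
\end{equation}

For $\beta(s)=F(-s^2)+sG(-s^2)$, define the \emph{pairing} with $p$ by
\begin{equation}\label{eq:pairing}
F(t)E_p(t)+tG(t)O_p(t)=|p(i\omega)|^2\,\Ree\frac{\beta(i\omega)}{p(i\omega)}.
\end{equation}
It is linear in $(E_p(t),O_p(t))$. Positivity at the four corners therefore gives positivity on the whole rectangle that they span.

\begin{lemma}\label{lem:PR}
Let $\K$ be a robustly Hurwitz-stable endpoint family of order $n$. Every common SPR numerator is a common PR numerator. A common PR numerator has degree at most $n+1$ and nonnegative coefficients, and its pairing with each $p\in\K$ is nonnegative on $[0,\infty)$.
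\end{lemma}
\begin{proof}
These facts are standard; compare~\cite[Lemma~2.5]{Thresholds}. If $\deg\beta=n$, then $\beta/p$ is analytic on the closed right half-plane and at infinity. The first assertion follows from the minimum principle.

Let $\beta$ be a common PR numerator. By the open mapping theorem, $\beta/p$ is a positive constant or has positive real part throughout $\Ree s>0$. So $\beta$ has no zeros there and is positive on the positive real axis. It is therefore a product of real linear and quadratic factors with nonnegative coefficients, times a positive constant. At infinity $\beta/p\sim Cs^m$ with $C>0$, and the sign of the real part forces $m\le1$. The last assertion follows from continuity and~\eqref{eq:pairing}.
\end{proof}

\section{Construction of a common numerator in low orders}\label{sec:construction}
For $\kappa>0$, put
\begin{equation}\label{eq:FG}
F=\kappa(E_-+E_+),\qquad G=O_-+O_+,\qquad S=\kappa E_-E_++tO_-O_+.
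\end{equation}
The four corner pairings are
\begin{equation}\label{eq:squares}
FE_\sigma+tGO_\tau=\kappa E_\sigma^2+tO_\tau^2+S.
\end{equation}
Up to order three, we make $S$ positive. At orders four and five, we enlarge the family so that $S$ vanishes identically.

\begin{proposition}\label{prop:three}
Every robustly Hurwitz-stable endpoint family of order $n\le3$ has a common SPR numerator.
\end{proposition}
\begin{proof}
The numerator defined by~\eqref{eq:FG} has degree $n$, so it suffices to make $S>0$ on $[0,\infty)$. For $n=1$, every $\kappa$ works. For $n=2$, the product $O_-O_+$ is a positive constant, and $E_-E_+>0$ outside a compact subinterval of $(0,\infty)$. Every sufficiently small $\kappa$ works.

For $n=3$, let $a_1\le a_2$ be the zeros of the even endpoints and $b_1\le b_2$ those of the odd endpoints. Interlacing at the corners gives a number $A$ with $0<a_1\le a_2<A<b_1\le b_2$. Choose $\kappa$ so that $S$ is a positive multiple of
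\[
k(t-a_1)(t-a_2)+t(t-b_1)(t-b_2),\qquad k=\frac{A(b_2-A)}{A-a_1}.
\]
For $t\ge0$ outside $[a_1,a_2]\cup[b_1,b_2]$, this is positive. The monic quadratic $k(t-a_1)-t(b_2-t)$ is negative at zero and vanishes at $A$. Hence it is negative on $[0,A)$ and positive on $(A,\infty)$. On $[a_1,a_2]$, multiply the inequalities
\[
t(b_2-t)>k(t-a_1)\ge0,\qquad b_1-t>a_2-t\ge0.
\]
On $[b_1,b_2]$, multiply $k(t-a_1)>t(b_2-t)\ge0$ and $t-a_2>t-b_1\ge0$. In both cases $S>0$.
\end{proof}

The next comparison is taken from the proof of~\cite[Lemma~3.2]{Sextic}. There it encloses the odd part, and the sum of the two bounds is the odd part of a baseline numerator. We apply the same device to both parts.

\begin{lemma}\label{lem:nested}
Let $P,Q$ be real quadratics, each with a positive leading coefficient and two distinct real zeros. If the zeros of $P$ lie strictly between those of $Q$, then $P>\lambda Q$ on $\R$ for some $\lambda>0$.
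\end{lemma}
\begin{proof}
After scaling and an affine change of variable, $Q=t^2-1$ and $P=(t-d)^2-r^2$, with $r>0$ and $|d|+r<1$. The quadratic $P-rQ$ has leading coefficient $1-r>0$ and discriminant $4r(d^2-(1-r)^2)<0$.
\end{proof}

\begin{proposition}\label{prop:five}
Every robustly Hurwitz-stable ordered endpoint family of order four or five has a common SPR numerator.
\end{proposition}
\begin{proof}
We find auxiliary endpoints such that, for $t\ge0$,
\begin{equation}\label{eq:enclosure}
\widehat E_-<E_-\le E_+<\widehat E_+,\qquad
\widehat O_-<O_-\le O_+<\widehat O_+.
\end{equation}

Let $n=5$. Each even endpoint interlaces with each odd endpoint. Hence there are numbers $0<A<B<C$ such that both even endpoints have one zero in $(0,A)$ and one in $(B,C)$, while both odd endpoints have one zero in $(A,B)$ and one in $(C,\infty)$. Set
\[
\begin{aligned}
\widehat E_-&=\lambda_-t(t-C),\qquad & \widehat E_+&=\lambda_+(t-A)(t-B),\\
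\widehat O_-&=\mu_-(A-t), & \widehat O_+&=\mu_+(t-B)(t-C).
\end{aligned}
\]
Lemma~\ref{lem:nested} supplies positive $\lambda_-,\lambda_+,\mu_+$ for which the corresponding inequalities in~\eqref{eq:enclosure} hold. For the fourth, take $\mu_-=-O_-'(A)>0$. Then
$O_--\widehat O_-=O_-(A)+\tfrac12O_-''(A)(t-A)^2>0$.

Let $n=4$. There are $0<A<B$ such that each even endpoint has one zero in $(0,A)$ and one in $(B,\infty)$, while each odd endpoint has its zero in $(A,B)$. Set
\[
\widehat E_-=-\lambda_-t,\quad
\widehat E_+=\lambda_+(t-A)(t-B),\quad
\widehat O_-=\mu_-(A-t),\quad
\widehat O_+=\mu_+(B-t).
\]
Here $\lambda_-=-E_-'(0)$, $\mu_\pm=-O_\pm'(0)$, and $\lambda_+$ comes from Lemma~\ref{lem:nested}. These constants are positive, and~\eqref{eq:enclosure} holds again.

In both cases, $\kappa=\mu_-\mu_+/(\lambda_-\lambda_+)$ gives
$\kappa\widehat E_-\widehat E_++t\widehat O_-\widehat O_+=0$.
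Form $F$ and $G$ from the auxiliary endpoints by~\eqref{eq:FG}. By~\eqref{eq:squares},
\[
F\widehat E_\sigma+tG\widehat O_\tau=\kappa\widehat E_\sigma^2+t\widehat O_\tau^2\ge0\qquad(t\ge0).
\]
The four values cannot all vanish, since $\widehat E_-(t)<\widehat E_+(t)$. By~\eqref{eq:enclosure}, the point $(E_p(t),O_p(t))$ is a convex combination of the four auxiliary corners with all weights positive. Its pairing is therefore positive. The leading term of the numerator is $\mu_+s^5$ for $n=5$ and $\kappa\lambda_+s^4$ for $n=4$.
\end{proof}

\section{A sextic obstruction from the even width}\label{sec:even}
Fix $\eps\in(0,1]$ and put
\begin{equation}\label{eq:constants}
T=\frac{3000}{\eps^2},\qquad \delta=\frac{\eps^2}{300},\qquad
R=\frac{\eps}{2\delta^2},\qquad h=\frac{\eps\delta}{2}.
\end{equation}
Then $T\ge3000$, $\delta\le1/300$, $R\ge15T$, and $Th^2=750\delta^2$. In the coordinate $z=t-T$, consider the monic sextics with components
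\begin{equation}\label{eq:evenfamily}
E_x=xz^2-(z+1)\bigl((z-1)^2-\delta^2\bigr),\qquad O_y=z(z-1)+y.
\end{equation}

\begin{lemma}\label{lem:evenstable}
These sextics are Hurwitz stable for $0\le x\le1/(2\delta^2)$ and $0\le y\le\delta/2$.
\end{lemma}
\begin{proof}
The zeros of $O_y$ are $z=d$ and $z=1-d$, where $d(1-d)=y$ and $y\le d<\delta$. At the first, $E_x\le x\delta^2-(1-2\delta)<0$. At the second, $E_x\ge(2-d)(\delta^2-d^2)>0$. Both components are positive at $t=0$, that is, at $z=-T$. Now apply~\eqref{eq:HB}.
\end{proof}

\begin{proposition}\label{prop:even}
The subfamily of~\eqref{eq:evenfamily} with $0\le x\le R$ and $0\le y\le h$ has no common PR numerator.
\end{proposition}
\begin{proof}
Suppose that $(F,G)$ are the components of one, and write $f(z)=F(T+z)$ and $g(z)=G(T+z)$. By Lemma~\ref{lem:PR}, both have degree at most three. The cubic coefficient of $g$ is minus the coefficient of $s^7$ in the numerator, so it is nonpositive. The pairing at $x=y=z=0$ gives $f(0)\le0$. For $z\ne0$, put
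\[
X(z)=\frac{(z+1)((z-1)^2-\delta^2)}{z^2}.
\]
The pairing at $y=0$ gives
\begin{equation}\label{eq:evenpair}
(x-X(z))z^2f(z)+(T+z)z(z-1)g(z)\ge0\qquad(0\le x\le R,\ z\ge-T,\ z\ne0).
\end{equation}

We first locate the zeros of $g$. At $z=-1,\frac12,1-\delta,1+\delta,2T$, the number $X(z)$ lies in $[0,2T]\subset[0,R]$. Taking $x=X(z)$ in~\eqref{eq:evenpair} gives
\[
g(-1)\ge0,\quad g(\tfrac12)\le0,\quad g(1-\delta)\le0,\quad g(1+\delta)\ge0,\quad g(2T)\ge0.
\]
Consequently,
\begin{equation}\label{eq:gfactor}
g(z)=(z-a)(z-b)L(z),\qquad -1\le a\le\tfrac12,\quad |b-1|\le\delta,
\end{equation}
where $L$ is affine and nonincreasing, and $L(2T)\ge0$. Put $M=L(-1)$. Then $0\le L\le M$ on $[-1,2T]$, and $L\ge0.99M$ on $[-1,2]$.

Next we bound $f$ near $z=1$. From~\eqref{eq:gfactor},
\[
g(-1)\le4M,\qquad g(T)\le T(T+1)M,\qquad g(2T)\le2T(2T+1)M.
\]
Use~\eqref{eq:evenpair} with $x=R$ at $z=-1$ and $z=2T$, and with $x=0$ at $z=T$. Since $(T-1)^2-\delta^2\ge T(T-2)$, we obtain
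\begin{equation}\label{eq:fbounds}
\begin{gathered}
f(-1)\ge-\frac{8TM}{R}\ge-M,\qquad
f(2T)\ge-\frac{12T^3M}{R-2T}\ge-T^2M,\\
f(T)\le\frac{2T^2(T-1)M}{T-2}\le2.01\,T^2M.
\end{gathered}
\end{equation}
Lagrange interpolation at $-1,0,T,2T$ gives
\begin{align*}
f(z)={}&-\frac{z(T-z)(2T-z)}{(T+1)(2T+1)}f(-1)
+\frac{(z+1)(T-z)(2T-z)}{2T^2}f(0)\\
&+\frac{z(z+1)(2T-z)}{T^2(T+1)}f(T)
-\frac{z(z+1)(T-z)}{2T^2(2T+1)}f(2T).
\end{align*}
For $|z-1|\le\delta$, the four fractions are positive, and $z(z+1)<2.02$. The first, third, and fourth fractions are at most $1.01$, $4.04/T^2$, and $0.51/T^2$. With $f(0)\le0$ and~\eqref{eq:fbounds}, this yields
\begin{equation}\label{eq:fsmall}
f(z)\le(1.01+4.04\cdot2.01+0.51)M\le10M\qquad(|z-1|\le\delta).
\end{equation}

Finally we use the odd uncertainty. As $y$ runs through $[0,h]$, the larger zero $w$ of $O_y$ covers a subinterval of $(1-\delta,1]$ of length at least $h$. Choose $y$ with $|w-b|\ge h/2$, and let $z=(b+w)/2$. Then $|z-1|\le\delta$ and
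\[
(z-b)(z-w)\le-\frac{h^2}{16},\qquad z-a\ge0.49,\qquad z-(1-w)\ge0.99.
\]
Since $0.49\cdot0.99^2/16>0.03$, it follows that $(T+z)g(z)O_y\le-0.03\,Th^2M$. At the same point, $0\le E_0\le2.01\,\delta^2$. By~\eqref{eq:fsmall}, the pairing for the parameters $(0,y)$ is at most
\[
(20.1\,\delta^2-0.03\,Th^2)M=-2.4\,\delta^2M.
\]
Thus $M=0$ and $g=0$. For $2\le z\le3$ we have $0<X(z)<R$, so~\eqref{eq:evenpair} with $x=0$ and $x=R$ gives $f(z)=0$. The numerator is therefore zero, a contradiction.
\end{proof}

\section{A sextic obstruction from the odd width}\label{sec:odd}
At order six the two components have different degrees, so the second obstruction needs its own construction. Fix $\eps\in(0,1]$ and put $\theta=10^{-6}\eps^5$ and $c=1+\theta$. In this section $\delta\in(0,1/20)$ is a free parameter. Consider the monic sextics with components
\begin{equation}\label{eq:oddfamily}
E_\xi(t)=\theta\delta\xi-t(t-1)(t-c),\qquad
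O_\eta(t)=(t-3\theta\delta)(t-c)+\frac{\eta\theta}{18\delta^2}(t-1)^2.
\end{equation}

\begin{lemma}\label{lem:oddstable}
For $1\le\xi\le2$ and $0\le\eta\le1$, these sextics are Hurwitz stable. Moreover, $E_\xi<0$ on $[3\theta\delta,1-3\delta]$, $E_\xi>0$ on $[1,c]$, and $O_\eta<0$ on $[1-3\delta,1]$.
\end{lemma}
\begin{proof}
The function $t(1-t)(c-t)$ is log-concave on $(0,1)$. At both ends of $[3\theta\delta,1-3\delta]$ it is at least $3\theta\delta(1-3\delta)>2\theta\delta$. This gives the first sign, and the second is immediate. On $[1-3\delta,1]$,
\[
O_\eta(t)\le-(1-6\delta)\theta+\theta/2<0.
\]
Since $O_\eta\ge0$ at $3\theta\delta$ and at $c$, its zeros lie in $[3\theta\delta,1-3\delta)$ and $(1,c]$. Both components are positive at zero, so~\eqref{eq:HB} applies.
\end{proof}

\begin{proposition}\label{prop:odd}
For all sufficiently small $\delta>0$, the subfamily of~\eqref{eq:oddfamily} with $1\le\xi\le1+\eps$ and $0\le\eta\le\eps$ has no common PR numerator.
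\end{proposition}
\begin{proof}
Suppose that common PR numerators exist along a sequence $\delta\to0$. Normalize their coefficient vectors to unit length. After passing to a subsequence, their components $(F_\delta,G_\delta)$ converge to a nonzero pair $(F,G)$. By Lemma~\ref{lem:PR}, all these polynomials have degree at most three, and the cubic coefficient of $G$ is nonpositive. We pass to further subsequences when needed.

\emph{Fixed frequencies.}
Multiply the pairing at $(\xi,\eta)=(1,\eps)$ by $\delta^2$ and let $\delta\to0$. This gives $G\ge0$ on $[0,\infty)$, so $\deg G\le2$. By Lemma~\ref{lem:oddstable}, $E_1$ has a zero $e_\delta\in(1-3\delta,1)$, and $O_0(e_\delta)<0$. Hence
\begin{equation}\label{eq:Gnegative}
G_\delta(e_\delta)\le0.
\end{equation}
It follows that $G(1)=0$ and $G=g(t-1)^2$ with $g\ge0$. The pairing at $\eta=0$ now has the limit
\[
t(t-1)(t-c)\bigl(gt(t-1)-F(t)\bigr)\ge0\qquad(t\ge0).
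\]
The last factor must vanish at $1$ and at $c$. The pairings at $t=0$ and $t=3\theta\delta$, with $\eta=0$, give $F_\delta(0)\ge0\ge F_\delta(3\theta\delta)$. So $F_\delta$ has a zero $\theta\delta z_\delta$ with $z_\delta\to z_0\in[0,3]$, and $F(0)=0$. Therefore
\begin{equation}\label{eq:Flimit}
F(t)=gt(t-1)-kt(t-1)(t-c),\qquad k\ge0.
\end{equation}
In particular, $F'(0)=-(g+kc)$ and $F'(1)=g+k\theta$.

\emph{Frequencies near zero.}
Set $t=\theta\delta z$ with $z\ge0$. Then
\[
\frac{F_\delta}{\theta\delta}\to-(g+kc)(z-z_0),\qquad
\frac{E_\xi}{\theta\delta}\to\xi-cz,\qquad
\frac{tG_\delta}{\theta\delta}\to gz,\qquad
\frac{O_0}{\theta\delta}\to c(3-z).
\]
Dividing the pairing by $c(\theta\delta)^2$ gives, in the limit,
\[
(g+kc)(z-z_0)(z-\xi/c)+gz(3-z)\ge0.
\]
Choose $\xi\in\{1,1+\eps\}$ with $|\xi/c-z_0|\ge\eps/(2c)$, and take for $z$ the midpoint of $\xi/c$ and $z_0$. Since $z(3-z)\le9/4$,
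\[
(g+kc)\frac{\eps^2}{16c^2}\le\frac{9g}{4},\qquad\text{and so}\qquad k\le\frac{72g}{\eps^2}.
\]
The pair $(F,G)$ is nonzero, so $g>0$. Rescale the sequence so that $g=1$. The slope $\Gamma=F'(1)$ then satisfies
\begin{equation}\label{eq:Gamma}
0\le\Gamma-1\le72\,\theta/\eps^2<1.
\end{equation}

\emph{Frequencies near one.}
Set $t=1+\delta z$ and $N=\sqrt{18/\eps}>4$. As polynomials in $z$,
\[
E_\xi/\delta\to\theta(z+\xi),\qquad O_\eta\to\theta(\eta z^2/18-1).
\]
In this coordinate the zeros of $O_\eps$ tend to $\pm N$. By Lemma~\ref{lem:oddstable}, the pairing forces $F_\delta\le0$ at the first of them and $F_\delta\ge0$ at the second. Thus $F_\delta$ has a zero between them, and
\[
F_\delta(1+\delta z)/\delta\to\Gamma(z-r)\qquad\text{for some }r\in[-N,N].
\]

Put $H_\delta(z)=G_\delta(1+\delta z)/\delta^2$. Taylor's formula gives $H_\delta=\Lambda_\delta+z^2+o(1)$ uniformly on bounded sets, with $\Lambda_\delta$ affine. At $z=\pm2N$ we have $O_\eps\to3\theta>0$, so the pairing bounds $\Lambda_\delta$ from below at these two points. By~\eqref{eq:Gnegative}, $\Lambda_\delta$ is bounded from above at a point of $(-3,0)$. Since $2N>8$, these three bounds make the coefficients of $\Lambda_\delta$ bounded. We may therefore assume that $H_\delta$ converges to a monic quadratic $H$. Dividing the pairing by $\theta\delta^2$ gives
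\begin{equation}\label{eq:inner}
\Gamma(z-r)(z+\xi)+(\eta z^2/18-1)H(z)\ge0
\end{equation}
for all $z\in\R$, $\xi\in[1,1+\eps]$, and $\eta\in[0,\eps]$.

Take $(\xi,\eta)=(1,\eps)$ and average~\eqref{eq:inner} over $z=\pm2N$. The result is
$\Gamma(4N^2-r)+3(4N^2+H(0))\ge0$. Hence
\[
-H(0)\le4N^2+\tfrac23(4N^2+N)\le7N^2.
\]
For $\eta=0$, the left side of~\eqref{eq:inner} is $(\Gamma-1)z^2+q_1z+q_0$, where
\[
q_1=\Gamma(\xi-r)-H'(0),\qquad q_0=-\Gamma r\xi-H(0)\le4N+7N^2\le8N^2.
\]
One of the choices $\xi=1$ and $\xi=1+\eps$ gives $|q_1|\ge\eps/2$. Nonnegativity on $\R$ requires $q_1^2\le4(\Gamma-1)q_0$. By~\eqref{eq:Gamma},
\[
\frac{\eps^2}{4}\le32N^2(\Gamma-1)\le\frac{41472\,\theta}{\eps^3}<\frac{\eps^2}{20},
\]
which is impossible.
\end{proof}

\section{Degree lifting and proofs of the main theorems}\label{sec:lifting}
We need one more initial example, for unordered endpoints.

\begin{proposition}\label{prop:four}
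The quartics
\begin{equation}\label{eq:quartic}
(s^2+2)(s^2+5)+s(s^2+4)+(x+ys)(s^2+3)
\end{equation}
are Hurwitz stable for all $x,y\ge0$. For some $R_0>0$, the subfamily with $(x,y)\in[0,R_0]^2$ has no common PR numerator.
\end{proposition}
\begin{proof}
The components are $E=(t-2)(t-5)+x(3-t)$ and $O=4-t+y(3-t)$. Both are positive at zero. The zero of $O$ lies in $(3,4]$, where $E<0$. The Hermite--Biehler criterion gives stability.

By Lemma~\ref{lem:PR}, the common PR numerators for $[0,R]^2$ with unit coefficient vector form a compact set, and these sets decrease as $R$ grows. If none is empty, one numerator serves all $x,y\ge0$. Its components $F,G$ have degree at most two and nonnegative quadratic coefficients. Letting $x\to\infty$ and $y\to\infty$ separately gives $(3-t)F\ge0$ and $(3-t)G\ge0$ for $t>0$. Hence $F=f(3-t)$ and $G=g(3-t)$ with constants $f,g\ge0$. The pairing at $x=y=0$ is
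\[
(3-t)\bigl(f(t-2)(t-5)+gt(4-t)\bigr).
\]
Nonnegativity near $t=3$ requires $2f=3g$, and nonnegativity at infinity requires $f\le g$. So $f=g=0$, a contradiction.
\end{proof}

To raise the order, we adjoin a small leading term as in~\cite[Lemma~4.1]{Thresholds}. Since a PR numerator has no prescribed degree, the step can be iterated.

\begin{lemma}\label{lem:lift}
Let $\K\subset\K'$ be robustly Hurwitz-stable monic endpoint families of order $n$, and suppose that $\K$ has no common PR numerator. For all sufficiently small $\mu>0$, the family $\K'+\mu s^{n+1}$ is robustly Hurwitz stable, and $\K+\mu s^{n+1}$ has no common PR numerator.
\end{lemma}
\begin{proof}
Choose $\rho>0$ such that $\Ree(p(s)/s^n)>0$ for all $p\in\K'$ and $|s|\ge\rho$. If also $\Ree s\ge0$, then $p(s)/s^n+\mu s\ne0$. On the remaining closed half-disk, $|p|$ has a positive lower bound that is uniform over $\K'$. This proves stability for small $\mu$.

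Suppose that $\K+\mu s^{n+1}$ has common PR numerators along a sequence $\mu\to0$. Their degrees are at most $n+2$. After normalization, a subsequence converges to a nonzero polynomial $\beta$. Passing to the limit at each $s$ with $\Ree s>0$ shows that $\beta$ is a common PR numerator of $\K$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
First let $n=n_0$. For (a), use Lemma~\ref{lem:evenstable} and Proposition~\ref{prop:even}. The uncertainty directions in~\eqref{eq:evenfamily} are $(s^2+T)^2$ and $s$, and the bounds $R,h$ are $\eps$ times the bounds in that lemma. Replacing $p(s)$ by $T^{-3}p(\sqrt T s)$ gives the form~\eqref{eq:twoparameter}. This replacement preserves stability and the absence of a common PR numerator. For (b), use Lemma~\ref{lem:oddstable} and Proposition~\ref{prop:odd}, with $\xi=1+x$ and $\eta=y$. For (c), take the family~\eqref{eq:quartic} on $[0,R_0/\eps]^2$ and replace $p(s)$ by $p(\sqrt3s)/9$.

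To pass from $n$ to $n+1$, apply Lemma~\ref{lem:lift} to the families over $[0,\eps]^2$ and $[0,1]^2$, and divide by $\mu$. The new family is monic and has the form~\eqref{eq:twoparameter} with the same $q_e$ and $q_o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence follows from Propositions~\ref{prop:three} and~\ref{prop:five}. In Theorem~\ref{thm:loss}(a), the widths are $\alpha(t-1)^2$ and $\gamma$, so this gives monic ordered counterexamples for every $n\ge6$. Part (c) gives monic endpoint counterexamples for every $n\ge4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Take $n=6$ and $\eps=1$ in Theorem~\ref{thm:loss}. In case (a), the only negative width coefficient is $u_4-\ell_4=-2\alpha$. In case (b), it is $u_3-\ell_3=-2\gamma$. Add $\nu(1+t+t^2)$ to both $E_+$ and $O_+$. For small $\nu>0$, the family remains stable by compactness, and the other five width coefficients become positive. At every frequency the new rectangle contains the old one. By~\eqref{eq:pairing}, a common SPR numerator for the new family would also serve the old family.
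\end{proof}

\section{A sextic example}\label{sec:example}
The choice $\eps=1$ in~\eqref{eq:constants} gives the family
\begin{equation}\label{eq:example}
\begin{aligned}
p(s)={}&(s^2+2999)\Bigl((s^2+3001)^2-\frac1{90000}\Bigr)+s(s^2+3000)(s^2+3001)\\
&+x(s^2+3000)^2+ys,\qquad 0\le x\le45000,\quad 0\le y\le\frac1{600}.
\end{aligned}
\end{equation}
Its widths are $W=45000(t-3000)^2$ and $V=1/600$. Every member is Hurwitz stable by Lemma~\ref{lem:evenstable}. By Proposition~\ref{prop:even}, no nonzero real polynomial makes all the quotients positive real. The odd part is an interval family in a single coefficient.

The example is consistent with~\cite{Sextic}, because the smallest coefficient box containing it is unstable. To see this, take $y=0$, take the coefficients of $s^4$ and $s^0$ from $x=45000$, and take the coefficient of $s^2$ from $x=0$. The first zero of the odd component is $t=3000$. There the even component equals $90000\cdot3000^2-1+1/90000>0$, which violates interlacing.

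\section{Conclusion}\label{sec:conclusion}
Up to order five, the ordered Kharitonov rectangle accounts for robust SPR synthesis, and one identity supplies the numerator. From order six onward it does not. The monic interval theorems at orders six through nine become false if nonnegativity of the coefficients of either width is weakened to nonnegativity of its values on the half-axis, even when the other width is constant.

The families in Theorem~\ref{thm:loss} depend on $\eps$, and the contraction is toward a corner. The theorem makes no assertion about contraction toward the center, or about rational filters with additional poles. It would also be of interest to characterize the pairs of nonnegative quadratic widths for which monic sextic synthesis always succeeds.

\begingroup
\small
\begin{thebibliography}{99}
\bibitem{DasguptaBhagwat}
S.~Dasgupta and A.~S. Bhagwat. Conditions for designing strictly positive real transfer functions for adaptive output error identification. \emph{IEEE Trans. Circuits Syst.}, 34:731--736, 1987.

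\bibitem{Anderson}
B.~D.~O. Anderson, S.~Dasgupta, P.~Khargonekar, F.~J. Kraus, and M.~Mansour. Robust strict positive realness: characterization and construction. \emph{IEEE Trans. Circuits Syst.}, 37:869--876, 1990.

\bibitem{Kharitonov}
V.~L. Kharitonov. Asymptotic stability of an equilibrium position of a family of systems of linear differential equations. \emph{Differentsial'nye Uravneniya}, 14:2086--2088, 1978.

\bibitem{Dasgupta}
S.~Dasgupta. Kharitonov's theorem revisited. \emph{Systems Control Lett.}, 11:381--384, 1988.

\bibitem{Minnichelli}
R.~J. Minnichelli, J.~J. Anagnost, and C.~A. Desoer. An elementary proof of Kharitonov's stability theorem with extensions. \emph{IEEE Trans. Automat. Control}, 34:995--998, 1989.

\bibitem{WangYuLow}
L.~Wang and W.~Yu. Robust SPR synthesis for low-order polynomial segments and interval polynomials. arXiv:math/0202242.

\bibitem{Sextic}
T.~Xu, G.~Dou, X.~Ji, L.~Wang, and W.~Yu. Robust strictly positive real synthesis for sixth-order interval polynomial families. arXiv:2609.26541.

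\bibitem{Seventh}
Robust strictly positive real synthesis for seventh-order interval polynomial families. Preprint, arXiv:2612.12472.

\bibitem{High}
T.~Xu, G.~Dou, X.~Ji, Z.~Xiong, L.~Wang, and W.~Yu. On robust strictly positive real synthesis for high-order interval polynomials. arXiv:2611.27665.

\bibitem{Thresholds}
T.~Xu, G.~Dou, X.~Ji, Z.~Xiong, L.~Wang, and W.~Yu. Sharp order thresholds for robust strictly positive real synthesis of interval polynomials. arXiv:2612.43486.

\bibitem{XinPan}
X.~Xin and Y.~Pan. Common strictly positive real numerators for interval polynomials with an uncertain leading coefficient. arXiv:2612.49883.

\bibitem{Segment}
W.~Yu and L.~Wang. General solution to the robust strictly positive real synthesis problem for polynomial segments. IMA Preprint Series, University of Minnesota, 2002.

\bibitem{SegmentNew}
Z.~Xiong, T.~Xu, X.~Ji, G.~Dou, L.~Wang, and W.~Yu. An alternative proof of the SPR synthesis theorem for polynomial segments of arbitrary order. arXiv:2611.09940.

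\bibitem{WangYuRegions}
L.~Wang and W.~Yu. Geometric characterization of strictly positive real regions and its applications. arXiv:math/0202240.

\bibitem{Holtz}
O.~Holtz. Hermite--Biehler, Routh--Hurwitz, and total positivity. \emph{Linear Algebra Appl.}, 372:105--110, 2003.
\end{thebibliography}
\endgroup
\end{document}
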